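# Ordinal Pattern Distributions Determine Random Walks: Which Change-Points Can Be Detected from Order Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal methods can detect a change in a time series only if it affects the distribution of ordinal patterns. We determine which changes do. Our main result is that a random walk whose steps have a continuous distribution and take both signs is determined, up to scale, by its ordinal pattern distributions. No assumption on moments, symmetry or recurrence is needed, and the result extends to quasi-Bernoulli increments. For a large class of recurrent processes with dependent increments, including fractional Brownian motion, we find all processes with stationary increments that have the same pattern distributions. Such a process is determined by its patterns and the law of a single increment, which answers a question of Bandt for this class. In both settings, Maximum Mean Discrepancy of ordinal patterns consistently locates every change that cannot be produced by recalibrating the measurement device.

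## 1 INTRODUCTION

The ordinal patterns of Bandt and Pompe (2002) record only the relative order of successive observations. They are therefore unaffected by an unknown increasing transformation of the data, such as the calibration of a sensor. This raises the question of what else is lost when the numerical values are discarded.

The question is central to change-point detection. Sinn, Ghodsi and Keller (2012) consider a time series whose increments are stationary and ergodic before and after a change. They prove that Maximum Mean Discrepancy (MMD) locates the change, even under time-varying calibration, *provided that the two regimes have different pattern distributions*. Apart from remarks on permutation entropy and Gaussian processes, they leave open when this is the case.

In this paper, we prove three results on this identification problem.

1. Two random walks with continuous steps of both signs have the same pattern distributions only if one is a multiple of the other in law (Theorem 3). This includes walks with drift or arbitrarily heavy tails, which may visit each bounded interval only finitely often. The steps may also follow a hidden Markov model with positive transition probabilities.
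2. Let $\mathbf X$ be recurrent, with ergodic increments satisfying a mild non-degeneracy condition. The processes with stationary increments that share its pattern distributions are exactly the processes $h(\mathbf X)$, where $h$ is an independent increasing function with stationary increments. The law of one increment singles out $\mathbf X$ among them (Theorem 1).
3. The relative entropy rate between the patterns of these two kinds of processes is given by a variational formula over $h$ (Theorem 2). This formula is the bridge from the second result to the first.

For series that are themselves stationary and ergodic, Bandt and Shiha (2007) showed that the patterns and the marginal distribution determine the process. In that case normalized ranks converge to the values of the marginal distribution function. No such function exists for a random walk. Bandt (2023, Section II.C) asks: "Does order structure plus one-dimensional distribution of increments completely describe a process with stationary increments?" For random walks with finite mean, we show that the answer is yes exactly when the mean is zero.

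Section 2 formalizes the problem and treats recurrent processes. Section 3 proves the variational formula and the main theorem, and discusses related work. Section 4 gives the statistical consequences, and Section 5 concludes.

## 2 OUTLINE OF THE PROBLEM

By a *process* we mean a real random sequence $\mathbf X=(X_t)_{t\in\mathbb Z}$ with $X_0=0$ and increments $Y_t=X_t-X_{t-1}$ such that:

(A1) For every $n\ge1$, the distribution of $X_n$ has no atoms.

(A2) The sequence $\mathbf Y=(Y_t)_{t\in\mathbb Z}$ is strictly stationary.

In particular, the values of $\mathbf X$ are almost surely (a.s.) distinct. We write $\mathcal L(\cdot)$ for laws, $P=\mathcal L(\mathbf Y)$ and $P_n=\mathcal L(Y_1,\dots,Y_n)$. Primes refer to a second process $\mathbf X'$. The increments of a process called $\mathbf W$ are denoted by $V_t$, and $V_a^b=(V_a,\dots,V_b)$.

Let $\mathbf p^d(\mathbf X)$ be the distribution of the permutation that sorts $(X_0,\dots,X_d)$. We write $\mathbf X\sim\mathbf X'$ if $\mathbf p^d(\mathbf X)=\mathbf p^d(\mathbf X')$ for all $d$. Equivalently, the two processes induce random total orders on $\mathbb Z$ with the same law. Our aim is to describe this relation.

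### 2.1 RANDOM CALIBRATIONS

Let $\mathcal H$ be the set of non-decreasing right-continuous functions $h:\mathbb R\to\mathbb R$ with $h(0)=0$. It is a Polish space under vague convergence of the measures $dh$, and $\mathbb R$ acts continuously on it by
$$\theta_ah:=h(a+\cdot)-h(a).$$
A random $h\in\mathcal H$ is *stationary* if $\theta_ah\overset d=h$ for all $a$. It is a *random calibration* if, in addition, it is a.s. strictly increasing. An example is $h(x)=2x+\sin(x+U)-\sin U$ with $U$ uniform on $[0,2\pi]$.

A stationary $h$ is a.s. continuous at any fixed point. Indeed, the probability of a jump at $x$ does not depend on $x$, and its integral over $x$ is zero.

Let $h$ be stationary and independent of $\mathbf X$, and put $h_t:=\theta_{X_t}h$. Conditioning on $\mathbf Y$ shows that $(Y_t,h_t)_{t\in\mathbb Z}$ is stationary. Hence $h(\mathbf X):=(h(X_t))_t$ has the stationary increments $h_{t-1}(Y_t)$. If $h$ is a random calibration, then $h(\mathbf X)$ is a process and $h(\mathbf X)\sim\mathbf X$.

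**Lemma 1** (a) *For $k\in\mathbb N$, let $h^k$ be stationary and independent of a real variable $\xi_k$. Suppose that $\xi_k$ converges in law to an a.s. non-zero limit and that $(h^k(\xi_k))_k$ is tight. Then $(h^k(x))_k$ is tight for every $x$, the sequence $(h^k)$ is tight in $\mathcal H$, and its limit points are stationary.*

(b) *If $h$ is stationary and $h(x)$ is a.s. constant for uncountably many $x$, then there is a constant $c\ge0$ such that, a.s., $h(x)=cx$ for all $x$.*

*Proof.* (a) Choose $\delta>0$ with $\mathbb P(|\xi_k|>\delta)\ge\delta$ for large $k$. Since $|h^k(x)|\overset d=h^k(|x|)$, we have
$$\delta\,\mathbb P(h^k(\delta)>L)\le\mathbb P(|h^k(\xi_k)|>L).$$
Thus $h^k(\delta)$ is tight. So is $h^k(j\delta)-h^k(-j\delta)$, which is a sum of $2j$ variables distributed as $h^k(\delta)$. This gives both tightness claims. Stationarity passes to limits because $\theta_a$ is continuous.

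(b) By stationarity, the points $x$ at which $h(x)$ a.s. equals a constant $q(x)$ form a subgroup of $\mathbb R$, on which $q$ is additive. Being additive and monotone, $q$ is linear. The subgroup is uncountable, hence dense, and $h$ is monotone. □

### 2.2 CYLINDER-ERGODIC PROCESSES

Let $T$ be the shift on $\mathbb R^{\mathbb Z}$. The map $\hat T(y,x)=(Ty,x+y_1)$ preserves $P\otimes\mathrm{Leb}$. We call $\mathbf X$ *cylinder-ergodic* if $\hat T$ is conservative and ergodic. In this case $\mathbf Y$ is ergodic.

We use three classical facts (see Schmidt, 1977; Aaronson, 1997).

- $\hat T$ is conservative if and only if $\mathbf X$ is *recurrent*, that is, $\liminf_{n\to\infty}|X_n|=0$ a.s.
- If $\mathbf Y$ is ergodic and integrable with mean zero, then $\mathbf X$ is recurrent (Atkinson, 1976).
- If $\hat T$ is conservative and $g$ and $\varphi>0$ are integrable, then $\sum_j\varphi\circ\hat T^j=\infty$ almost everywhere (a.e.). Moreover, by Hopf's theorem, $\sum_{j<n}g\circ\hat T^j/\sum_{j<n}\varphi\circ\hat T^j$ converges a.e. The limit is the conditional expectation of $g/\varphi$ given the invariant sets, under the measure with density $\varphi$.

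**Lemma 2** *Let $\mathbf X$ be cylinder-ergodic. Then $\{X_t:t\ge0\}$ is a.s. dense in $\mathbb R$. The ratios $X_t/X_1$, $t\ge0$, are a.s. given by a function of the order of $(X_t)_{t\ge0}$ that does not depend on $P$. Given $P$, this order a.s. determines $(X_t)_{t\ge0}$ itself. The same statements hold with time reversed.*

*Proof.* By Hopf's theorem, for a.e. $(y,x)$ and all bounded intervals $A,B$ of positive length with rational endpoints,
$$\frac{\sharp\{0\le s\le n:x+X_s\in A\}}{\sharp\{0\le s\le n:x+X_s\in B\}}\longrightarrow\frac{|A|}{|B|},$$
and both counts diverge. By monotonicity this extends to all bounded intervals of positive length simultaneously, so we may drop $x$. Density follows.

Now let $A$ have endpoints $X_0,X_t$ and let $B$ have endpoints $X_0,X_1$. The counts then depend only on the order, as does the sign of $X_t/X_1$. Finally, by the ergodic theorem, $|Y_1|$ is the unique $c>0$ for which the averages of $\arctan(c|Y_t/Y_1|)$ converge to $\int\arctan|y|\,P_1(dy)$. □

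The next lemma, a version of Hopf's argument, shows that cylinder-ergodicity is a mild requirement.

**Lemma 3** *Let $\mathbf X$ be recurrent with ergodic increments. Suppose that, for some $k$, the conditional law of $X_k$ given $(Y_t)_{t\notin\{1,\dots,k\}}$ is with positive probability not purely atomic. Then $\mathbf X$ is cylinder-ergodic.*

*Proof.* Write $\xi_t=x+X_t$ and apply Hopf's theorem with $\varphi=e^{-|\xi_0|}$ to an integrable $g$ depending on finitely many $\xi_t$. Since the denominator diverges, the limit is a function of $(\xi_t)_{t\ge k}$. Such $g$ are dense in $L^1$. Hence every bounded invariant function $F$ is a.e. a function of $(\xi_t)_{t\ge k}$. Arguing likewise with $\hat T^{-1}$, we obtain
$$F(y,x)=F_-(y_{\le0},x)=F_+(y_{>k},\,x+y_1+\dots+y_k)\quad\text{a.e.}$$

Resample $Y_1,\dots,Y_k$ conditionally on the other increments, and let $\tilde X_k$ be the new sum. By the last display, $X_k-\tilde X_k$ a.s. lies in the closed group of a.e. periods of $F_+(Y_{>k},\cdot)$. Unless this function is a.e. constant, the group is countable, and the conditional law of $X_k$ is then purely atomic.

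Therefore $F(\mathbf Y,\cdot)$ is a.e. constant with positive probability. This event and the value of the constant are both $T$-invariant. By ergodicity of $\mathbf Y$, the function $F$ is a.e. constant. □

Lemma 3 applies with $k=1$ to the following processes:

- All recurrent random walks with atomless steps.
- Sums of centered ergodic Markov chains of finite order with absolutely continuous finite-dimensional laws, such as the usual autoregressive and ARCH models. Here the conditioning reduces to finitely many increments.
- Sums of centered Gaussian sequences whose spectral density $f$ satisfies $\int1/f<\infty$, because the interpolation error is then positive. This includes fractional Brownian motion with any Hurst index in $(0,1)$.

### 2.3 IDENTIFYING RECURRENT PROCESSES

**Lemma 4** *Let $\mathbf X$ and $\mathbf W$ be processes with jointly stationary increments that a.s. induce the same order, and let $\mathbf X$ be cylinder-ergodic. Then $\mathbf W=h(\mathbf X)$ for a random calibration $h$ independent of $\mathbf X$. Moreover, $h$ is a.s. a function of $(V_t)_{t\le0}$, and also of $(V_t)_{t\ge1}$.*

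*Proof.* Put $g(x)=\inf\{W_t:X_t>x\}$. This function is non-decreasing and right-continuous, and it is finite by Lemma 2. Let $h=g-g(0)\in\mathcal H$. Shifting time by one step replaces $h$ by $\theta_{Y_1}h$. Hence the conditional laws $\kappa_y=\mathcal L(h\mid\mathbf Y=y)$ satisfy
$$\kappa_{Ty}=(\theta_{y_1})_*\kappa_y\quad\text{for $P$-a.e. }y.$$

It follows that $(y,x)\mapsto(\theta_{-x})_*\kappa_y$ is $\hat T$-invariant, so it equals a constant $\kappa$ a.e. Thus $\kappa_y=(\theta_x)_*\kappa$ for a.e. $(y,x)$. The continuous map $x\mapsto(\theta_x)_*\kappa$ is therefore constant, and $\kappa_y=\kappa$ for a.e. $y$. This shows that $h$ is stationary and independent of $\mathbf X$.

In particular, $g$ is a.s. continuous at every $X_t$. Since $g(X_t-)\le W_t\le g(X_t)$, we get $W_t=g(X_t)$. Taking $t=0$ gives $g=h$. The function $h$ is strictly increasing on a dense set, hence everywhere.

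Finally, $(V_t)_{t\le0}$ determines the order of the past. By Lemma 2 it determines $(X_t)_{t\le0}$, and thus $h$ on a dense set. The future is treated in the same way. □

**Theorem 1** *Let $\mathbf X$ be cylinder-ergodic and let $\mathbf X'$ be any process.*

(a) *$\mathbf X'\sim\mathbf X$ if and only if $\mathbf X'\overset d=h(\mathbf X)$ for a random calibration $h$ independent of $\mathbf X$.*

(b) *If $\mathbf X'\sim\mathbf X$ and $\mathbf X'$ is cylinder-ergodic, then $\mathbf X'\overset d=c\mathbf X$ for a constant $c>0$.*

(c) *If $\mathbf X'\sim\mathbf X$ and $Y_1'\overset d=Y_1$, then $\mathbf X'\overset d=\mathbf X$.*

*Proof.* (a) Sufficiency was noted in Section 2.1. For necessity, sample the common random order, and then sample $\mathbf X$ and $\mathbf X'$ conditionally independently given it. The order commutes with time shifts, so this coupling has jointly stationary increments. Now apply Lemma 4.

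(b) In this coupling, Lemma 2 gives $X_t'=cX_t$ for $t\ge0$, with a possibly random $c>0$. The ergodic theorem yields $\int\arctan(c|y|)\,P_1(dy)=\int\arctan|y|\,P'_1(dy)$, so $c$ is deterministic. Stationarity extends the equality in law to all times.

(c) Take $h$ from (a), so that $h(Y_1)\overset d=Y_1$. Let $G_n$ be the composition of $n$ independent copies of $h$, independent of $Y_1$. Conditioning on the inner functions shows that $G_n$ is a random calibration. Also $G_n(Y_1)\overset d=Y_1$, so $(G_n(x))_n$ is tight for every $x$ by Lemma 1(a).

The Markov operator $Uf(y)=\mathbb Ef(h(y))$ preserves $P_1$. By the ergodic theorem for stationary Markov chains,
$$g(y):=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\arctan G_n(y)$$
exists on a set $S$ with $P_1(S)=1$, and $Ug=g$ holds $P_1$-a.e. Consequently,
$$\mathbb E\big(g(h(Y_1))-g(Y_1)\big)^2=2\int g^2\,dP_1-2\int g\,Ug\,dP_1=0.$$

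We claim that $g$ is strictly increasing on $S$. Otherwise $g(y)=g(y')$ for some $y<y'$. Then the non-negative variables $\arctan G_n(y')-\arctan G_n(y)$ tend to zero in mean along a subsequence. By tightness, $G_n(y')-G_n(y)\to0$ in probability along it. Stationarity and monotonicity now give $G_n(x)\to0$ in probability for every $x$, which contradicts $G_n(Y_1)\overset d=Y_1$.

Hence $h(Y_1)=Y_1$ a.s. So $h(y)=y$ a.s. for $P_1$-a.e. $y$, and $h$ is the identity by Lemma 1(b). □

**Remark 1.** Part (c) fails for every random walk with finite non-zero mean. Suppose that the mean is positive. Call $t$ a cut time if $X_s<X_{t-1}<X_t<X_u$ for all $s<t-1$ and $u>t$. This event has positive probability. The increments at cut times can be replaced by any positive numbers without changing the order. Given the order and the other increments, they are independent with law $\mathcal L(Y_1\mid Y_1>0)$.

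Replace them by a dependent stationary sequence with the same marginal, chosen independently of $\mathbf X$. This gives a different process with the same patterns and the same law of $Y_1$. In the presence of drift, an identification theorem must therefore restrict the dependence in both processes.

## 3 RELATIVE ENTROPY

For a transient walk, the counting argument of Lemma 2 is not available. Instead, we study the most probable way in which the walk can imitate the order of a recurrent process.

Let $D(\cdot\|\cdot)$ denote relative entropy. We use its standard properties (Dupuis and Ellis, 1997; Gray, 2011): convexity, joint lower semicontinuity, data processing, the chain rule, and continuity along increasing $\sigma$-fields. We also use that $\{Q:D(Q\|R)\le C\}$ is tight, and that $\int f\,dQ\le D(Q\|R)+\log\int e^f\,dR$ for $f\ge0$.

The increment law $R$ of a process is *quasi-Bernoulli* if, for some $K\ge1$,
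$$K^{-1}R_m\otimes R_n\le R_{m+n}\le K\,R_m\otimes R_n\qquad(m,n\ge1).\tag{1}$$
Random walks are the case $K=1$. Finite-state hidden Markov models with transition probabilities $a_{ij}>0$ and arbitrary atomless emissions also satisfy (1). It suffices that $K^{-1}\le a_{ij}/\pi_j\le K$, where $\pi$ is the stationary distribution.

We note two consequences of (1). First, the joint law of the past $(t\le0)$ and the future $(t\ge1)$ is within a factor $K$ of the product law. This gives a *zero-one law*: a variable that is a.s. both a function of the past and a function of the future is a.s. constant. In particular, $R$ is ergodic, so a stationary law $Q\ll R$ equals $R$.

Second, if a process $\mathbf W$ has increment law $Q$, then $D(Q_n\|R_n)-\log K$ is superadditive. Hence
$$H(\mathbf W|R):=\lim_{n\to\infty}\frac1nD(Q_n\|R_n)\ \text{ exists, and }\ D(Q_n\|R_n)\le nH(\mathbf W|R)+\log K.\tag{2}$$

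**Theorem 2** *Let $\mathbf X$ be cylinder-ergodic and let $\mathbf X'$ have a quasi-Bernoulli increment law $P'$. Then*
$$\lim_{d\to\infty}\frac1dD\big(\mathbf p^d(\mathbf X)\,\|\,\mathbf p^d(\mathbf X')\big)=\inf_hH\big(h(\mathbf X)\,|\,P'\big),$$
*where $h$ ranges over the random calibrations independent of $\mathbf X$. The infimum is attained if it is finite.*

*Proof.* Write $D_d$ for the divergence on the left. Since $h(\mathbf X)\sim\mathbf X$, data processing gives $\limsup D_d/d\le H(h(\mathbf X)|P')$ for every $h$. It remains to assume that $D_d/d\to\ell<\infty$ along a subsequence and to find $h$ with $H(h(\mathbf X)|P')\le\ell$.

Given $Y_1^d$, draw $V_1^d$ from $P_d'$ conditioned to produce the same ordinal pattern. The density of its law with respect to $P_d'$ is the ratio of the two pattern probabilities. Therefore $D(\mathcal L(V_1^d)\|P_d')=D_d$.

Fix $k$, and cut $\{1,\dots,d\}$ into blocks of length $k$ and at most two shorter end pieces. By (1) and superadditivity of $D$ with respect to product measures, the divergences of the complete blocks from $P_k'$ sum to at most $D_d+(d/k+1)\log K$. Summing over the $k$ possible offsets and using convexity, we obtain
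$$D\Big(\frac1{d-k+1}\sum_{s=0}^{d-k}\mathcal L(V_{s+1}^{s+k})\,\Big\|\,P_k'\Big)\le\frac{kD_d+(d+k)\log K}{d-k+1}.$$

The corresponding averages of $\mathcal L(Y_{s+1}^{s+k},V_{s+1}^{s+k})$ are thus tight. Along a diagonal subsequence, they converge for all $k$ to the marginals of a jointly stationary pair $(\mathbf Y,\mathbf V)$, where $\mathbf Y$ has law $P$ and
$$D(\mathcal L(V_1^k)\|P_k')\le k\ell+\log K.$$

In particular $\mathcal L(V_1^k)\ll P_k'$. So the partial sums of $\mathbf V$ form a process $\mathbf W$ with $H(\mathbf W|P')\le\ell$. The closed conditions $(X_t-X_s)(W_t-W_s)\ge0$ pass to the limit, and neither process has ties. Lemma 4 now gives $\mathbf W=h(\mathbf X)$. □

The next lemma shows that the entropy rate also controls the law of $h(\mathbf X)$ conditionally on $h$.

**Lemma 5** *Let $\mathbf W=h(\mathbf X)$, where $\mathbf X$ is cylinder-ergodic and $h$ is an independent random calibration. If $R$ satisfies* (1)*, then for all $n$,*
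$$D\big(\mathcal L(h,V_{1-n}^n)\,\|\,\mathcal L(h)\otimes R_{2n}\big)\le2nH(\mathbf W|R)+3\log K.$$

*Proof.* Assume that $H:=H(\mathbf W|R)$ is finite, and put
$$a_m=D(\mathcal L(V_1^m)\|R_m),\qquad b_m=D\big(\mathcal L(V_{1-m}^n)\,\|\,\mathcal L(V_{1-m}^0)\otimes R_n\big).$$
By (1) and the chain rule, $a_{m+n}\ge a_m+b_m-\log K$. The sequence $b_m$ is non-decreasing and $a_m/m\to H$. Summing over $m=n,2n,\dots$ therefore gives
$$D\big(\mathcal L(V_{-\infty}^n)\,\|\,\mathcal L(V_{-\infty}^0)\otimes R_n\big)=\lim_mb_m\le nH+\log K.\tag{3}$$

By Lemma 4, $(h,V_{1-n}^0)$ is a function of $V_{-\infty}^0$. Thus
$$D\big(\mathcal L(h,V_{1-n}^n)\,\|\,\mathcal L(h,V_{1-n}^0)\otimes R_n\big)\le nH+\log K.$$
Since $h$ is also a function of $V_1^\infty$, the same argument with past and future exchanged gives
$$D\big(\mathcal L(h,V_{1-n}^0)\,\|\,\mathcal L(h)\otimes R_n\big)\le nH+\log K.$$
Add these bounds by the chain rule and use $R_{2n}\ge K^{-1}R_n\otimes R_n$. □

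### 3.1 REMOVING THE DRIFT

We call a process *two-sided* if $0<\mathbb P(Y_1>0)<1$. Let $s_n(y)=y_1+\dots+y_n$. For sequences of measures, $\asymp$ means that each is bounded by a constant multiple of the other, uniformly in $n$.

**Lemma 6** *Let $P$ be the quasi-Bernoulli increment law of a two-sided process. There are $\lambda\in\mathbb R$, $I\in[0,\infty)$ and a quasi-Bernoulli law $P^*$ such that*
$$P_n^*\asymp e^{\lambda s_n+nI}P_n\tag{4}$$
*and the following statements hold.*

(a) *If $H(\mathbf W|P)<\infty$ and $(W_t)_{t\ge0}$ a.s. changes sign infinitely often, then $H(\mathbf W|P)=I+H(\mathbf W|P^*)$.*

(b) *For every $\varepsilon>0$, there is a cylinder-ergodic process $\mathbf Z$ with $H(\mathbf Z|P)\le I+\varepsilon$.*

*Proof.* Let $\phi_n(u)=\int e^{us_n}dP_n\in(0,\infty]$. By (1) and Fekete's lemma, $\Lambda(u)=\lim n^{-1}\log\phi_n(u)$ exists and
$$K^{-1}e^{n\Lambda}\le\phi_n\le Ke^{n\Lambda}.$$
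The function $\Lambda=\sup_nn^{-1}\log(\phi_n/K)$ is lower semicontinuous and vanishes at $0$. By two-sidedness it tends to infinity as $|u|\to\infty$. Hence it attains a finite minimum $-I\le0$ at some $\lambda$.

The measures $\tilde P_n=e^{\lambda s_n+nI}P_n$ satisfy the inequalities (1) and have total masses in $[K^{-1},K]$. After normalizing $\tilde P_N$, each of its marginals on $n$ consecutive coordinates therefore lies between $K^{-5}\tilde P_n$ and $K^5\tilde P_n$. Average these marginals over all positions, and let $N\to\infty$ along a diagonal subsequence. The limit is a stationary law $P^*$ obeying the same bounds. It satisfies (4), and hence also (A1) and (1) with a larger constant.

(a) Let $Q=\mathcal L(\mathbf V)$. We have
$$\mathbb E(\lambda V_1)^+\le D(Q_1\|P_1)+\log(1+\phi_1(\lambda))<\infty.$$
Thus $\lambda W_n/n$ converges a.s. in $[-\infty,\infty)$ to the conditional mean of $\lambda V_1$ given the invariant sets. The sign changes force this limit to be zero. So $\lambda V_1$ is integrable with mean zero, and (4) gives $D(Q_n\|P_n^*)=D(Q_n\|P_n)-nI+O(1)$.

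(b) Fix $n$ and let $\phi_{n,L}(u)=\int_{[-L,L]^n}e^{us_n}dP_n$. By (1) and two-sidedness, there is $L_0$ such that for $L\ge L_0$ this smooth function tends to infinity as $|u|\to\infty$. Let $u_L$ be its minimizer. The probability measure
$$\rho=\phi_{n,L}(u_L)^{-1}\,e^{u_Ls_n}\mathbf 1_{[-L,L]^n}P_n$$
satisfies $\int s_n\,d\rho=0$ and $D(\rho\|P_n)=-\log\phi_{n,L}(u_L)$.

The $u_L$ are bounded because $\phi_{n,L_0}(u_L)\le1$. If $u$ is a limit point of $u_L$ as $L\to\infty$, monotonicity in $L$ gives
$$\lim_L\phi_{n,L}(u_L)\ge\sup_L\phi_{n,L}(u)=\phi_n(u)\ge K^{-1}e^{-nI}.$$
We can therefore choose $L$ with $D(\rho\|P_n)\le nI+\log K+1$.

Let the increments of $\mathbf Z$ consist of independent blocks with law $\rho$, shifted by an independent uniform phase in $\{0,\dots,n-1\}$. They are stationary, ergodic, bounded and centered, and (A1) holds because $\rho\ll P_n$. Given the phase, $\{1,\dots,2n\}$ contains a complete block, whose sum is atomless and independent of all other increments. By Lemma 3, $\mathbf Z$ is cylinder-ergodic.

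Finally, (1) gives $D(\rho^{\otimes j}\|P_{jn})\le j(D(\rho\|P_n)+\log K)$. Any $N$ consecutive increments lie in at most $N/n+2$ blocks. Data processing and convexity over the phase yield $H(\mathbf Z|P)\le I+(2\log K+1)/n$. Now take $n$ large. □

### 3.2 IDENTIFYING RANDOM WALKS

**Theorem 3** *Let $\mathbf X$ and $\mathbf X'$ have quasi-Bernoulli increments, and let $\mathbf X$ be two-sided. Then $\mathbf X\sim\mathbf X'$ if and only if $\mathbf X'\overset d=c\mathbf X$ for some $c>0$. In particular, the ordinal pattern distributions of a random walk determine its step law up to scale whenever this law is atomless and charges both half-lines.*

*Proof.* Sufficiency is clear. Suppose that $\mathbf X\sim\mathbf X'$, so that $\mathbf X'$ is also two-sided. Let $(\lambda,I,P^*)$ and $(\lambda',I',P'^*)$ be given by Lemma 6, and let $K$ be a constant in (1) for all four laws. We first show that $P^*$ and $P'^*$ agree up to scale, and then undo the tilting.

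*Step 1: transfer through the patterns.* Choose cylinder-ergodic processes $\mathbf Z^k$ with $H(\mathbf Z^k|P)\le I+1/k$. For $\mathbf Z^k$, the limit in Theorem 2 is the same whether the reference process is $\mathbf X$ or $\mathbf X'$. Hence there is a random calibration $h^k$, independent of $\mathbf Z^k$, such that $\mathbf W^k=h^k(\mathbf Z^k)$ satisfies $H(\mathbf W^k|P')\le I+1/k$.

Both $\mathbf Z^k$ and $\mathbf W^k$ change sign infinitely often by Lemma 2. Lemma 6(a) gives $I'\le I$, and $I=I'$ by symmetry. Applying it again, we get
$$H(\mathbf Z^k|P^*)\le1/k,\qquad H(\mathbf W^k|P'^*)\le1/k.\tag{5}$$

*Step 2: passage to the limit.* By (2) and (5), the increment laws of $\mathbf Z^k$ are tight, and every limit point $Q$ satisfies $D(Q_n\|P_n^*)\le\log K$ for all $n$. So $Q\ll P^*$, and hence $Q=P^*$. Likewise, $h^k(Z_1^k)$ is tight.

By Lemma 1(a), a subsequence of $(h^k,\mathbf Z^k)$ converges in law to an independent pair $(h,\mathbf Z)$, where $h$ is stationary and $\mathbf Z$ has increment law $P^*$. Put $\mathbf W=h(\mathbf Z)$. Since $h$ is a.s. continuous at every $Z_t$, the pairs $(h^k,\mathbf W^k)$ converge in law to $(h,\mathbf W)$. Lemma 5, (5) and lower semicontinuity give
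$$D\big(\mathcal L(h,V_{1-n}^n)\,\|\,\mathcal L(h)\otimes P'^*_{2n}\big)\le3\log K\quad\text{for all }n.$$
Therefore
$$\mathcal L(h,\mathbf V)\ll\mathcal L(h)\otimes P'^*.\tag{6}$$
As $\mathbf V$ is stationary, its law is $P'^*$.

By (6), the conditional law of $h(Z_1)$ given $h$ has no atoms. So $Z_1$ a.s. lies in no open interval on which $h$ is constant. The probability that a fixed $x$ lies in such an interval does not depend on $x$, and by independence it must be zero. Taking rational $x$, we see that $h$ is a.s. strictly increasing.

*Step 3: $h$ is independent of $\mathbf V$.* Martingale convergence in $L^1$, applied to the density in (6), gives
$$\varepsilon_n:=\mathbb E\big\|\mathcal L(h\mid\mathbf V)-\mathcal L(h\mid V_{1-n}^n)\big\|_{\rm TV}\longrightarrow0.$$
Let $h_n=\theta_{Z_n}h$. By stationarity, the mean distance between $\mathcal L(h_n\mid\mathbf V)$ and $\mathcal L(h_n\mid V_1^{2n})$ is also $\varepsilon_n$.

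Now $h_n(-Z_n)=-W_n$ and $h_n$ is injective. Thus $Z_n$, and with it $h=\theta_{-Z_n}h_n$, is a measurable function of $(h_n,W_n)$. Here $W_n$ is determined by $V_1^{2n}$, and taking images does not increase total variation. So for every Borel set $A\subset\mathcal H$, the variable $\mathbb P(h\in A\mid\mathbf V)$ is within $\varepsilon_n$ in $L^1$ of a function of $V_1^{2n}$.

Letting $n\to\infty$, we find that this variable is a.s. a function of the future. Using $h_{-n}$ instead, we find that it is a.s. a function of the past. By the zero-one law for $P'^*$, it is constant.

*Step 4: $h$ is linear.* The function $h$ is independent of $Z_1$, and by Step 3 it is also independent of $h(Z_1)$. Let $F$ and $G$ be the continuous distribution functions of these two variables. Conditioning on $h$ shows that, a.s.,
$$G(h(x))=F(x)\quad\text{for all }x.$$
For all but countably many $u\in(0,1)$, the equation $G(v)=u$ has a unique solution, and $F$ takes every value in $(0,1)$. Thus $h(x)$ is a.s. constant for uncountably many $x$. Lemma 1(b) gives $h(x)=cx$ with $c>0$.

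*Step 5: undoing the tilt.* Replace $\mathbf X$ by $c\mathbf X$, rescaling $P^*$ and $\lambda$ accordingly. Then $P^*=P'^*$. Since $I=I'$, relation (4) gives
$$P_n'\asymp e^{\gamma s_n}P_n,\qquad\gamma=\lambda-\lambda'.$$
Suppose that $P\ne P'$. Both laws are ergodic, so their restrictions to the future are mutually singular. Hence $dP_n'/dP_n$ tends to $0$ a.s. under $P$ and to $\infty$ a.s. under $P'$. This means that $\gamma X_n\to-\infty$ and $\gamma X_n'\to+\infty$ a.s. But $\mathbf X\sim\mathbf X'$ implies $\mathbb P(X_n>0)=\mathbb P(X_n'>0)$ for all $n$, a contradiction. □

**Remark 2.** Two-sidedness is necessary, since all increasing processes have the same patterns.

**Remark 3.** No fixed order $d$ suffices. Consider step laws with mass $1/2$ spread uniformly on $[-1,0]$ and positive masses $a_1,\dots,a_{N+1}$ spread uniformly on $[0,1],\dots,[N,N+1]$. No two of them are rescalings of each other. They form an open $N$-dimensional simplex on which $\mathbf p^d$ is continuous. For $N>(d+1)!$, this map is not injective by invariance of domain.

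### 3.3 RELATED WORK

The literature on ordinal patterns of random walks mostly concerns the direct problem of computing their probabilities. Bandt and Shiha (2007) give formulas for Gaussian processes. Elizalde and Martinez (2014) study patterns that are equally likely under every step law, and DeFord and Moore (2017) build null models on these relations. Denoncourt (2019) treats uniform, Laplace and normal steps.

Closest to Theorem 3, Mateos Roig, Zunino and Olivares (2026) show that short patterns depend on the shape of the step law, and use this to infer tail behavior. We know of no earlier nonparametric identification theorem in this setting. Kwaśnicki (2020) solves a related inverse problem by complex analysis: a walk that can take positive steps is determined by the laws of $\max(X_n,0)$. Those data retain numerical values.

Several of our tools are borrowed. The independence argument in Lemma 4 is the standard one for invariant measures of Rokhlin extensions over an ergodic cocycle (see Austin and Lemańczyk, 2009, Section 3). Lemma 3 belongs to the theory of essential values (Schmidt, 1977). The idea that recurrence selects a coordinate on the line, unique up to affine maps, appears for random homeomorphisms in Deroin et al. (2013). For independent steps, Lemma 6 is Cramér's tilting, and $P_1^*$ is a generalized I-projection in the sense of Csiszár (1984).

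## 4 APPLICATIONS

### 4.1 DETECTING CHANGE-POINTS

Let $\mathcal C$ be the class of processes that are cylinder-ergodic, or are two-sided with quasi-Bernoulli increments.

**Corollary 1** *Two processes in $\mathcal C$ have the same ordinal pattern distributions if and only if they agree in law up to a positive factor.*

*Proof.* By Theorems 1(b) and 3, it remains to consider $\mathbf X\sim\mathbf X'$ with $\mathbf X$ cylinder-ergodic and $P'$ quasi-Bernoulli. Then $\mathbf X'\overset d=h(\mathbf X)$ is recurrent, because $h$ is a.s. continuous at $0$. By (1), the conditional law of $Y_1'$ given the other increments is absolutely continuous with respect to $P_1'$, hence atomless. So $\mathbf X'$ is cylinder-ergodic by Lemma 3, and Theorem 1(b) applies. □

We return to the model of Sinn, Ghodsi and Keller (2012). The increments at times $t\le0$ and $t\ge1$ are distributed as those of processes $\mathbf X^-$ and $\mathbf X^+$, respectively, both with ergodic increments. The series is observed through strictly increasing functions that are switched $o(N)$ times in $[-N,N]$. The data consist of $m$ blocks of length $w$ before the change and $n$ blocks after it.

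Let $z_i^d$ be the empirical distribution of patterns of order $d$ in block $i$. In view of Remark 3, we choose any $d_w\to\infty$ with $d_w<w$ and use the kernel
$$k(z_i,z_j)=\exp\Big(-\sum_{d\le d_w}2^{-d}\|z_i^d-z_j^d\|^2\Big).$$
For $m',n'\ge1$ with $m'+n'=m+n$, let $\mathrm{MMD}(m',n')$ be the distance between the kernel mean embeddings of the first $m'$ and the last $n'$ blocks.

**Theorem 4** *Suppose that one of the following conditions holds.*

(i) *$\mathbf X^-,\mathbf X^+\in\mathcal C$, and $\mathbf X^+$ is not distributed as $c\mathbf X^-$ for any $c>0$.*

(ii) *$\mathbf X^-$ is cylinder-ergodic, and $\mathbf X^+$ is not distributed as $h(\mathbf X^-)$ for any independent random calibration $h$.*

*Then, a.s., $(m,n)$ is the unique maximizer of $\mathrm{MMD}$ for all sufficiently large $w$.*

*Proof.* By Corollary 1 or Theorem 1(a),
$$\Delta:=\sum_d2^{-d}\|\mathbf p^d(\mathbf X^-)-\mathbf p^d(\mathbf X^+)\|^2>0.$$
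The rest follows the argument of Sinn, Ghodsi and Keller (2012). For fixed $d$, each switch affects at most $d$ patterns. By the ergodic theorem, $z_i^d$ converges a.s. to the pattern distribution of its regime. By dominated convergence, $k(z_i,z_j)$ tends to $1$ within a regime and to $e^{-\Delta}$ across regimes. Hence
$$\mathrm{MMD}(m',n')\longrightarrow\min\Big\{\frac m{m'},\frac n{n'}\Big\}\sqrt{2(1-e^{-\Delta})},$$
which is maximal only at $(m,n)$. □

The same proof applies to the original statistic with a single order $d$, once $d$ exceeds a threshold depending on the two regimes.

The exceptions in Theorem 4 are unavoidable. Suppose that $\mathbf X^+\overset d=h(\mathbf X^-)$, where $h$ may be linear. The series equal to $X_t^-$ for $t\le0$ and to $h(X_t^-)$ for $t>0$ has the two given regimes. It is also a process without a change-point, observed with a single switch of calibration.

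### 4.2 LOSS OF INFORMATION

For log-concave reference laws, such as the Gaussian, the formula of Theorem 2 becomes explicit. Long patterns then retain all of the divergence per observation that is not due to scale.

**Corollary 2** *Let $\mathbf X$ be a recurrent random walk with atomless steps, and let $\mathbf X'$ be a random walk whose step law $\nu$ has a log-concave density. Then*
$$\lim_{d\to\infty}\frac1dD\big(\mathbf p^d(\mathbf X)\,\|\,\mathbf p^d(\mathbf X')\big)=\inf_{c>0}D(\mathcal L(cY_1)\,\|\,\nu).$$

*Proof.* Linear $h$ in Theorem 2 give the inequality "$\le$". Conversely, suppose that $H:=H(h(\mathbf X)|P')<\infty$. By Lemma 4 and (3) with $n=K=1$, we have $\mathbb E\,D(h_*P_1\|\nu)\le H$. Since $\nu$ has an exponential moment, $\mathbb E|h(Y_1)|<\infty$. Stationarity then gives $\mathbb Eh(x)=cx$ for some $c\in(0,\infty)$.

Write the density of $\nu$ as $e^{-\psi}$ with $\psi$ convex. The law with quantile function $q$ has divergence
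$$\Phi(q)=\int_0^1\big(\psi(q(u))-\log q'(u)\big)\,du$$
from $\nu$, where $q'$ is the a.e. derivative. This functional is convex, which is the displacement convexity of McCann (1997). It is also lower semicontinuous on the non-decreasing functions in $L^1(0,1)$, because $D$ is. If $q$ is the quantile function of $P_1$, Jensen's inequality gives $\Phi(cq)\le\mathbb E\,\Phi(h\circ q)\le H$. □

## 5 CONCLUSIONS

Ordinal patterns determine a two-sided random walk with continuous steps up to scale, whatever its drift and tails, and the same holds for quasi-Bernoulli increments. For cylinder-ergodic processes, they determine the process up to an independent random calibration, which is fixed by the law of one increment. In these settings, ordinal change-point detection with growing order misses only those changes that a recalibration can produce.

We have not bounded the order needed to separate two given laws. Identification also remains open for transient processes whose increments are not quasi-Bernoulli, such as general Markov chains with drift. Remark 1 shows that some restriction on the dependence is needed there.
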